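\documentclass[prd,aps,notitlepage,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\U}{\mathrm{U}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Optimal Number of Quantum Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum method of types measures $n$ copies of a $d$-dimensional state $\rho$ and reports one of polynomially many states $\sigma$, each with probability $e^{-nD_R(\sigma\|\rho)}$ up to a polynomial factor, where $D_R$ is the reverse relative entropy. Grootveld gave such a measurement with $O(n^{5d^2})$ outcomes. For fixed $d\ge2$ we give one with $O(n^{d^2-1})$ outcomes and prefactors between $c_dn^{-(d^2-1)/2}$ and $1$. Both exponents are optimal among all measurements that obey the upper probability bound for every faithful $\rho$. We also find the cost of an approximate method of types. If the upper bound is weakened to $e^{s-(1-\varepsilon)nD_R}$ and required only on a fixed compact set of faithful states with nonempty interior, the least number of outcomes has order $(s/n+\sqrt{\varepsilon s/n})^{-(d^2-1)}$, uniformly for $0\le\varepsilon\le1/2$ and $2(d^2-1)\log(n+1)\le s\le n$.
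\end{abstract}
\maketitle

\section{Introduction}

The classical method of types rests on two estimates \cite{Csiszar}. A sample of length $n$ from $d$ letters has one of $\binom{n+d-1}{d-1}$ empirical distributions. The probability of each is the exponential of $-n$ times a relative entropy, multiplied by a factor between $c_dn^{-(d-1)/2}$ and $1$. Both powers of $n$ are set by the dimension of the probability simplex.

Grootveld \cite{Grootveld} obtained quantum versions of these estimates by restricting Keyl's tomography protocol \cite{Keyl} to a unitary design. The exponent is the reverse relative entropy $D_R$, which is the best rate available to covariant protocols \cite{GMPW}. His theorem allows $9d^8(n+1)^{5d^2}$ empirical operators, with prefactors between $[9d^8(n+d)^{(9d^2+d)/2}]^{-1}$ and $(n+1)^{d^2}$. Liu and Hayashi \cite{LiuHayashi} later proved conditional limit theorems for this measurement and showed that its outcomes are $O(1/n)$-dense. These works leave open how many quantum types are needed.

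Small measurements have been studied for other purposes. Minimal measurements that optimize the average fidelity of qubit estimation are treated in \cite{VLPT,IblisdirRoland}, and finite resolutions of the identity by spin coherent states correspond to weighted spherical designs, see \cite{Rudzinski}. There the form of the effects is prescribed, or is forced by exact optimality. A method of types only asks for inequalities with polynomial slack, so a converse has to cover arbitrary measurements.

We show that the classical estimates hold with $d-1$ replaced by $d^2-1$, the dimension of the state space (Theorem~\ref{thm:types}). No measurement that obeys the upper probability bound for all faithful states improves either power of $n$ (Theorem~\ref{thm:converse}). We then require that bound only on a compact set of faithful states with nonempty interior, and find the trade-off between the number of types, the prefactor and the rate, up to constant factors (Theorem~\ref{thm:tradeoff}). On such a set, with a sufficiently large polynomial prefactor, the full rate $D_R$ needs order $(n/\log n)^{d^2-1}$ types. Giving up a fixed fraction $\varepsilon\in(0,1/2]$ of the rate reduces this number to its square root.

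\section{Preliminaries}

\subsection{Notation}

Throughout, $d\ge2$ and $n\ge1$, logarithms are natural, and
\[
 m:=d^2-1,\qquad B_n:=\binom{n+m}{m}\le(n+1)^m .
\]
The states on $\mb C^d$ form the set $\mc D_d$, and a state is \emph{faithful} if it is positive definite. Interiors and volumes refer to the $m$-dimensional affine space of Hermitian matrices of trace one. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letters $c,C$ denote positive constants that may change from line to line. Before Section~\ref{sec:tradeoff} they depend only on $d$. We write $f\asymp g$ for $cg\le f\le Cg$.

Let $\Delta_k(A)$ be the determinant of the upper left $k\times k$ block of $A$. For a state $\sigma=U\diag(x)U^\dagger$ with $x_1\ge\dots\ge x_d$ and $x_{d+1}:=0$, the reverse relative entropy is
\begin{equation}\label{eq:DR}
 D_R(\sigma\|\rho)=-H(x)-\sum_{k=1}^d(x_k-x_{k+1})\log\Delta_k(U^\dagger\rho U).
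\end{equation}
Here $H$ is the Shannon entropy, terms with zero coefficient are omitted, and the value $+\infty$ is allowed. The choice of $U$ does not matter.

\begin{remark}[Known properties of $D_R$]\label{rem:DR}
We have $D_R(\rho\|\rho)=0$, and $D_R(\cdot\|\rho)$ is continuous on $\mc D_d$ when $\rho$ is faithful. Moreover,
\begin{equation}\label{eq:pinsker}
 D_R(\sigma\|\rho)\ge\tfrac14\|\sigma-\rho\|_1^2\ge\tfrac14\|\sigma-\rho\|_2^2 .
\end{equation}
See \cite[Remark 1 and Proposition 1]{Grootveld}.
\end{remark}

\begin{definition}[Scheme]
A \emph{scheme} on $n$ copies is a finite set $\Sigma\subset\mc D_d$ of \emph{types}, together with a POVM $\{M_\sigma\}_{\sigma\in\Sigma}$ on $(\mb C^d)^{\otimes n}$ whose elements are nonzero. For any $d\times d$ matrix $X$ we put $p_\sigma(X):=\Tr[M_\sigma X^{\otimes n}]$.
\end{definition}

\subsection{Schur--Weyl duality}

We recall some standard representation theory \cite{FultonHarris,SimonBook}. Write $\lambda\vdash_dn$ for a partition of $n$ with at most $d$ parts, and $\bar\lambda=\lambda/n$. Then
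\[
 (\mb C^d)^{\otimes n}\cong\bigoplus_{\lambda\vdash_dn}\mc P_\lambda\otimes\mc Q_\lambda,
 \qquad X^{\otimes n}\cong\bigoplus_{\lambda\vdash_dn}\one_{\mc P_\lambda}\otimes q_\lambda(X),
\]
where $q_\lambda$ is the irreducible polynomial representation with highest weight $\lambda$. Its unit highest-weight vector $\phi_\lambda$ satisfies
\begin{equation}\label{eq:hw}
 \langle\phi_\lambda|q_\lambda(X)|\phi_\lambda\rangle=\prod_{k=1}^d\Delta_k(X)^{\lambda_k-\lambda_{k+1}},\qquad\lambda_{d+1}:=0 .
\end{equation}
Put $d_\lambda=\dim\mc Q_\lambda$. The formulas of Weyl, Frobenius and Cauchy read
\begin{equation}\label{eq:dims}
 d_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i},\qquad
 \dim\mc P_\lambda=d_\lambda\,n!\prod_{i=1}^d\frac{(d-i)!}{(\lambda_i+d-i)!},\qquad
 \sum_{\lambda\vdash_dn}d_\lambda^2=B_n .
\end{equation}
In particular $d_\lambda\le(n+1)^{d(d-1)/2}$. The following quantity will turn out to be the best prefactor, up to constants, for a type with spectrum $\bar\lambda$.

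\begin{lemma}[Prefactor estimates]\label{lem:b}
Let $b_\lambda:=e^{-nH(\bar\lambda)}\dim\mc P_\lambda/d_\lambda$. Then
\[
 (n+1)^{-(d-1)(d+2)/2}\le b_\lambda\le1,\qquad
 b_\lambda\asymp\sqrt n\prod_{i=1}^d(\lambda_i+1)^{-(d-i+1/2)},\qquad
 \min_{\lambda\vdash_dn}b_\lambda\asymp n^{-m/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:dims},
\[
 b_\lambda=\Big[\frac{n!}{\prod_i\lambda_i!}e^{-nH(\bar\lambda)}\Big]\prod_{i=1}^d\binom{\lambda_i+d-i}{d-i}^{-1}.
\]
The classical bound on type classes places the bracket in $[(n+1)^{-(d-1)},1]$, and the $i$th binomial coefficient lies in $[1,(n+1)^{d-i}]$. This proves the first claim. The second follows from $k!\asymp\sqrt{k+1}\,(k/e)^k$. The third follows from the second, because $\sum_i(d-i+1/2)=d^2/2$ and the most balanced partition has $\lambda_i+1\ge n/d$ for all $i$.
\end{proof}

\subsection{Coherent-state cubatures}

We discretize each Schur block separately. Let $\mc O_\lambda=\{U\diag(\lambda)U^\dagger:U\in\U(d)\}$, with invariant probability measure $\mu$. For $y=U\diag(\lambda)U^\dagger$ set
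\[
 P_y=q_\lambda(U)|\phi_\lambda\rangle\langle\phi_\lambda|q_\lambda(U)^\dagger .
\]
This is well defined, since the stabilizer of $\diag(\lambda)$ preserves the highest-weight line. Let $\mc F_\lambda$ be the real space of \emph{symbols} $y\mapsto\Tr[AP_y]$, with $A$ Hermitian. We also regard symbols as functions of $U\in\U(d)$, so that symbols for different partitions can be multiplied.

\begin{definition}[Cubature]
A \emph{$\lambda$-cubature} is a finite set $Y\subset\mc O_\lambda$ with weights $w_y>0$ such that
\begin{equation}\label{eq:cub}
 \sum_{y\in Y}w_yP_y=\one_{\mc Q_\lambda}/d_\lambda .
\end{equation}
By Schur's lemma, this is equivalent to $\sum_yw_yf(y)=\int f\,d\mu$ for all $f\in\mc F_\lambda$. The weights sum to one.
\end{definition}

The next lemma is classical, see for example \cite{SimonLimit}.

\begin{lemma}[Symbols]\label{lem:symbols}
The space $\mc F_\lambda$ is invariant under left translations, contains the constants, and has dimension $d_\lambda^2$. Also $\mc F_\nu\cdot\mc F_{\nu'}\subset\mc F_{\nu+\nu'}$.
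\end{lemma}
\begin{proof}
The first two claims are clear. Suppose the symbol of $A$ vanishes. By the QR decomposition, $\langle\phi_\lambda|q_\lambda(g)^\dagger Aq_\lambda(g)|\phi_\lambda\rangle=0$ for all invertible $g$. This is a polynomial identity in $g$ and $\bar g$, so the two occurrences of $g$ may be varied independently. Irreducibility gives $A=0$, whence the dimension. Finally, $\phi_\nu\otimes\phi_{\nu'}$ is the highest-weight vector of a copy of $\mc Q_{\nu+\nu'}$. The product of the symbols of $A$ and $A'$ is the symbol of the compression of $A\otimes A'$ to that copy.
\end{proof}

We will use the following fact twice. In a translation-invariant space of real functions of dimension $k$, the function $g$ that represents evaluation at a point $y$ in $L^2$ satisfies
\begin{equation}\label{eq:kernel}
 g(y)=\int g^2=k .
\end{equation}
Indeed, for an orthonormal basis $(e_j)$, the function $\sum_je_j^2$ is constant and has integral $k$.

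An upper bound on the weights follows from the squaring argument used for spherical and unitary designs \cite{DGS,RoyScott}.

\begin{lemma}[Weights cannot be large]\label{lem:fisher}
If $\nu$ and $\lambda-2\nu$ are partitions, every weight of a $\lambda$-cubature is at most $d_\nu^{-2}$. In particular, every weight is at most $2^{d(d-1)}d_\lambda^{-2}$.
\end{lemma}
\begin{proof}
Choose a unitary representative of a node $y$, and let $g\in\mc F_\nu$ represent evaluation there. Lemma~\ref{lem:symbols} gives $g^2=g\cdot g\cdot1\in\mc F_\lambda$. By \eqref{eq:kernel}, $w_yd_\nu^4\le\int g^2=d_\nu^2$.

Now define $\nu$ by $\nu_k-\nu_{k+1}=\lfloor(\lambda_k-\lambda_{k+1})/2\rfloor$ for $1\le k\le d$. Then $\nu_i-\nu_j+j-i\ge(\lambda_i-\lambda_j+j-i)/2$, so $d_\nu\ge2^{-d(d-1)/2}d_\lambda$.
\end{proof}

To match this bound, we show that symbols vary little over a Hilbert--Schmidt distance that does not depend on $\lambda$. This holds even when the gaps $\lambda_i-\lambda_j$ have very different sizes.

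\begin{lemma}[Oscillation of symbols]\label{lem:osc}
Let $\eta=1/(60d^2)$. For every $\lambda$ and $f\in\mc F_\lambda$,
\[
 \int\ \max_{y'\in\mc O_\lambda,\ \|y'-y\|_2\le\eta}|f(y')-f(y)|\,d\mu(y)\le\tfrac14\|f\|_{L^1(\mu)} .
\]
Moreover, every open Hilbert--Schmidt ball of radius $\eta/2$ in $\mc O_\lambda$ has measure at least $c\,d_\lambda^{-2}$.
\end{lemma}
\begin{proof}
Put $\Lambda=\diag(\lambda)$ and $\omega_{ij}=1+|\lambda_i-\lambda_j|$. As a real basis $(X_\alpha)$ of the anti-Hermitian matrices take
\[
 X_{jj}=\ii|j\rangle\langle j|,\qquad X_{ij}=|i\rangle\langle j|-|j\rangle\langle i|,\qquad X_{ji}=\ii(|i\rangle\langle j|+|j\rangle\langle i|)\qquad(i<j).
\]
Let $\mc Z_\gamma$ be the box $\{\sum_\alpha z_\alpha X_\alpha:|z_\alpha|\le\gamma/\omega_\alpha\}$.

\emph{Step 1: balls lie in boxes.} Let $y=U\Lambda U^\dagger$ and $y'=UW\Lambda W^\dagger U^\dagger$, with $\|y'-y\|_2=\|[W,\Lambda]\|_2\le\eta$. Let $W_0$ be the block-diagonal part of $W$ with respect to the eigenspaces of $\Lambda$. Distinct eigenvalues of $\Lambda$ differ by at least one, so $\|W-W_0\|_\infty\le\eta$. The singular values of $W_0$ are therefore within $\eta$ of one. Its unitary polar factor $V$ commutes with $\Lambda$ and satisfies $\|W-V\|_\infty\le2\eta$. Replacing $W$ by $WV^\dagger$, we may assume $\|W-\one\|_\infty\le2\eta$.

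The power series of $Z=\log W$ now gives
\[
 \|Z\|_\infty\le4\eta,\qquad\|[Z,\Lambda]\|_\infty\le\eta\sum_{k\ge1}(2\eta)^{k-1}\le2\eta .
\]
Hence $\omega_{ij}|Z_{ij}|\le6\eta$. So $y'$ is represented by $Ue^Z$ with $Z\in\mc Z_{6\eta}$.

\emph{Step 2: derivatives.} Let $Xf(U)=\frac{d}{dt}f(Ue^{tX})|_{t=0}$, and let $\dot q$ be the differential of $q_\lambda$. If $f$ is the symbol of $A$, then $g=X_{\alpha_2}\cdots X_{\alpha_k}f$ is given by
\[
 g(U)=\Tr\Big[q_\lambda(U)^\dagger Aq_\lambda(U)\,\big[\dot q(X_{\alpha_2}),\dots[\dot q(X_{\alpha_k}),P_\Lambda]\dots\big]\Big].
\]
Replacing $U$ by $Ue^{tX_{\alpha_1}}$ conjugates every entry of the nested commutator by $q_\lambda(e^{tX_{\alpha_1}})$. Each $\dot q(X_{\alpha_l})$ becomes a trigonometric polynomial in $t$ of degree at most $2$. The projector $P_\Lambda$ becomes one of degree at most $2(\omega_{\alpha_1}-1)$. Indeed, diagonal unitaries fix it, and under the copy of $\mathrm{SU}(2)$ on coordinates $i<j$ the vector $\phi_\lambda$ generates a representation of spin $(\lambda_i-\lambda_j)/2$.

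Thus $t\mapsto g(Ue^{tX_{\alpha_1}})$ has degree at most $2k\omega_{\alpha_1}$. Bernstein's inequality in $L^1$ states that $\int_0^{2\pi}|T'|\le N\int_0^{2\pi}|T|$ for trigonometric polynomials $T$ of degree at most $N$ \cite[Ch.~X]{Zygmund}. Applying it, averaging over Haar-distributed $U$ and iterating, we get
\[
 \|X_{\alpha_1}\cdots X_{\alpha_k}f\|_{L^1}\le2^kk!\,\omega_{\alpha_1}\cdots\omega_{\alpha_k}\|f\|_{L^1}.
\]
The series $f(Ue^Z)=\sum_kZ^kf(U)/k!$ converges, since $f$ is a matrix coefficient of a finite-dimensional representation. Expanding $Z^k$ into $d^{2k}$ words gives
\[
 \int\max_{Z\in\mc Z_{6\eta}}|f(Ue^Z)-f(U)|\,dU\le\sum_{k\ge1}(12d^2\eta)^k\|f\|_{L^1}=\tfrac14\|f\|_{L^1}.
\]
With Step 1, this proves the first claim.

\emph{Step 3: volume.} For $Z\in\mc Z_{\eta/(4d)}$ we have $\|e^Z\Lambda e^{-Z}-\Lambda\|_2\le\|[Z,\Lambda]\|_2<\eta/2$. This box lies in $\{\|Z\|_\infty\le1\}$, where the exponential map is injective with Jacobian bounded below. Its image therefore has Haar measure at least $c\prod_{i<j}\omega_{ij}^{-2}\ge c\,d_\lambda^{-2}$, by \eqref{eq:dims}.
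\end{proof}

We pass from oscillation to cubature by the duality argument of Mhaskar, Narcowich and Ward \cite{MNW}.

\begin{lemma}[Cubatures with optimal weights]\label{lem:optimal}
For every $\lambda$ there is a $\lambda$-cubature with all weights at least $c\,d_\lambda^{-2}$, whose nodes are $\eta$-dense in $\mc O_\lambda$ in Hilbert--Schmidt norm.
\end{lemma}
\begin{proof}
Let $Y$ be a maximal $\eta$-separated subset of $\mc O_\lambda$. Partition $\mc O_\lambda$ into cells by assigning each point to a nearest element of $Y$. The cell of $y$ lies within distance $\eta$ of $y$ and contains the open ball of radius $\eta/2$. Its measure $v_y$ is thus at least $c\,d_\lambda^{-2}$. For $f\in\mc F_\lambda$, Lemma~\ref{lem:osc} gives
\[
 \sum_yv_y|f(y)|\ge\tfrac34\|f\|_{L^1},\qquad
 \Big|\int f\,d\mu-\sum_yv_yf(y)\Big|\le\tfrac14\|f\|_{L^1}\le\tfrac13\sum_yv_y|f(y)| .
\]
By the Hahn--Banach theorem in $\ell^1(Y,v)$, there are $u_y\in[-\frac13,\frac13]$ such that $\int f\,d\mu=\sum_y(1+u_y)v_yf(y)$ for all $f\in\mc F_\lambda$. Take $w_y=(1+u_y)v_y$.
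\end{proof}

Explicit constants are available at the price of smaller weights. The proof combines a bound of the kind used by Kane \cite{Kane} with the maximal-simplex method of \cite{AAK,IvanovNaszodi}.

\begin{lemma}[Cubatures with explicit constants]\label{lem:explicit}
For every $\lambda$ there is a $\lambda$-cubature with at most $2d_\lambda^2$ nodes and all weights at least $1/(2d_\lambda^6)$.
\end{lemma}
\begin{proof}
Let $k=d_\lambda^2-1$. If $k=0$, one node suffices. Otherwise put $v(y)=P_y-\one/d_\lambda$. By Lemma~\ref{lem:symbols}, these vectors span the $k$-dimensional space of traceless Hermitian operators. Let $\mc C$ be their convex hull.

Let $f\ne0$ be a symbol of mean zero, with maximum $f_+$ and minimum $-f_-$. Integrating $(f_+-f)(f+f_-)\ge0$ gives $\int f^2\le f_+f_-$. By \eqref{eq:kernel} and Cauchy--Schwarz, $f_+^2\le k\int f^2$. Hence $f_+\le kf_-$. This inequality between support functions says that $-\mc C\subset k\mc C$.

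Choose $y_1,\dots,y_k$ to maximize $|\det(v(y_1),\dots,v(y_k))|$. By Cramer's rule, every $v(y)$ has coordinates in $[-1,1]$ in this basis. Since $-\sum_jv(y_j)\in k^2\mc C$, Carath\'eodory's theorem gives
\[
 \sum_{j=1}^kv(y_j)+\sum_{l=0}^kt_l\,v(y_l')=0,\qquad t_l\ge0,\quad\sum_lt_l=k^2 .
\]
Expand every term with $t_l<1/(2(k+1))$ in the basis and absorb it into the first sum. The coefficients of that sum stay in $[\frac12,\frac32]$. All remaining coefficients are now at least $1/(2(k+1))$, and their total is at most $k^2+3k/2\le(k+1)^2$. Normalizing, and merging repeated nodes, gives \eqref{eq:cub}.
\end{proof}

\section{Optimal Quantum Types}

Our first result strengthens \cite[Theorem 1]{Grootveld}.

\begin{theorem}[Optimal quantum types]\label{thm:types}
For every $d\ge2$ there are $c,C>0$ such that, for every $n$, some scheme with type set $\hat\Sigma_n$ has the following properties.
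\begin{enumerate}
\item (Density): Every state is within $(d+1)/n$ of $\hat\Sigma_n$ in trace norm.
\item (Exponential rate): There are numbers $a_\sigma$ such that, for all $\sigma\in\hat\Sigma_n$ and $\rho\in\mc D_d$,
\begin{equation}\label{eq:rate}
 p_\sigma(\rho)=a_\sigma e^{-nD_R(\sigma\|\rho)},\qquad c\,n^{-(d^2-1)/2}\le a_\sigma\le1 .
\end{equation}
In addition, $a_\sigma\ge c\,b_\lambda$, where $\bar\lambda$ is the spectrum of $\sigma$.
\item (Size): $|\hat\Sigma_n|\le Cn^{d^2-1}$.
\end{enumerate}
For every $n$ and $d$ there is also a scheme that satisfies the identity in \eqref{eq:rate}, with
\begin{equation}\label{eq:explicit}
 |\Sigma|\le2\binom{n+d^2-1}{d^2-1},\qquad(n+1)^{-5(d^2-1)/2}\le a_\sigma\le1,
\end{equation}
and whose types are $2\sqrt{\log(2B_n)/n}$-dense in trace norm.
\end{theorem}

The bounds \eqref{eq:explicit} improve the size and both prefactors of \cite{Grootveld} for every $n$ and $d$. Density of order $1/n$ was already known for the design-based measurement \cite[Lemma 2]{LiuHayashi}.

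Both schemes are discretizations of Keyl's measurement. Choose a $\lambda$-cubature $(Y_\lambda,w)$ for each $\lambda\vdash_dn$. To a node $y\in Y_\lambda$ assign the type and the effect
\[
 \sigma=y/n,\qquad M_\sigma=d_\lambda w_y\,\one_{\mc P_\lambda}\otimes P_y ,
\]
extended by zero to the other Schur blocks. Distinct nodes give distinct types, and \eqref{eq:cub} shows that the effects sum to the identity. As in \cite{Grootveld} and \cite[Proposition 1]{LiuHayashi}, formulas \eqref{eq:DR} and \eqref{eq:hw} give
\begin{equation}\label{eq:a}
 p_\sigma(\rho)=a_\sigma e^{-nD_R(\sigma\|\rho)},\qquad a_\sigma=w_yd_\lambda^2b_\lambda .
\end{equation}
This includes the case $D_R(\sigma\|\rho)=\infty$. Taking $\rho=\sigma$ shows that $a_\sigma\le1$. For later use we note that
\begin{equation}\label{eq:suma}
 \sum_\sigma a_\sigma=\sum_\lambda d_\lambda^2b_\lambda\le B_n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
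For the first scheme use the cubatures of Lemma~\ref{lem:optimal}.
\begin{enumerate}
\item Rounding and sorting the spectrum of a state gives a partition $\lambda$ with $\bar\lambda$ within $d/n$ of that spectrum in $\ell^1$. Moving to the nearest node of $Y_\lambda$ costs at most $\sqrt d\,\eta/n\le1/n$ more in trace norm.
\item By \eqref{eq:a}, $a_\sigma\ge c\,b_\lambda$. Lemma~\ref{lem:b} then gives \eqref{eq:rate}.
\item The weights sum to one, so $|Y_\lambda|\le Cd_\lambda^2$. By \eqref{eq:dims}, $|\hat\Sigma_n|\le CB_n$.
\end{enumerate}
For the second scheme use Lemma~\ref{lem:explicit}. Then $|\Sigma|\le2B_n$, and
\[
 a_\sigma\ge\frac{b_\lambda}{2d_\lambda^4}\ge\tfrac12(n+1)^{-(d-1)(5d+2)/2}\ge(n+1)^{-5m/2}.
\]
If $\tau$ has trace-norm distance $t$ from $\Sigma$, then \eqref{eq:pinsker} gives $1=\sum_\sigma p_\sigma(\tau)\le2B_ne^{-nt^2/4}$. This is the density claim.
\end{proof}

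The converse assumes only an upper bound on the probabilities, with an arbitrary prefactor. It makes no assumption on the symmetry or rank of the effects.

\begin{theorem}[Converse]\label{thm:converse}
Suppose a scheme on $n$ copies satisfies $p_\sigma(\rho)\le Ke^{-nD_R(\sigma\|\rho)}$ for all $\sigma\in\Sigma$ and all faithful $\rho$, where $K<\infty$ may depend on $n$. Then:
\begin{enumerate}
\item Each $\sigma\in\Sigma$ has spectrum $\bar\lambda$ for some $\lambda\vdash_dn$, and $p_\sigma(\rho)=a_\sigma e^{-nD_R(\sigma\|\rho)}$ for all $\rho\in\mc D_d$, with $a_\sigma>0$.
\item The prefactors satisfy $a_\sigma\le2^{d(d-1)}b_\lambda$ and $\min_\sigma a_\sigma\le Cn^{-(d^2-1)/2}$.
\item The number of types satisfies
\[
 |\Sigma|\ge\max\left\{2^{-d(d-1)}\binom{n+d^2-1}{d^2-1},\ \binom{\lfloor n/2\rfloor+d^2-1}{d^2-1}\right\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\leavevmode
\begin{enumerate}
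\item Write $\sigma=U\diag(x)U^\dagger$ with $x$ decreasing. For every positive definite $X$,
\[
 p_\sigma(UXU^\dagger)\le Ke^{nH(x)}\prod_k\Delta_k(X)^{n(x_k-x_{k+1})},
\]
since this holds at trace one and both sides are homogeneous of degree $n$. Factor $X=L\diag(t)L^\dagger$, where $L$ is lower triangular with unit diagonal and $t\in(0,\infty)^d$. Then $\Delta_k(X)=t_1\cdots t_k$, so
\[
 0\le p_\sigma\big(UL\diag(t)L^\dagger U^\dagger\big)\le Ke^{nH(x)}\prod_kt_k^{nx_k}.
\]
For fixed $t$, the middle expression is a bounded polynomial in the real and imaginary parts of the free entries of $L$. It is therefore independent of $L$.

At $L=\one$ it is a polynomial in $t$ with nonnegative coefficients, whose sum is $\Tr M_\sigma>0$. A monomial bounded by a multiple of $\prod_kt_k^{nx_k}$ on all of $(0,\infty)^d$ must have exponent $nx$. So $\lambda=nx$ is a partition and the polynomial is a positive multiple of $\prod_kt_k^{\lambda_k}$. By \eqref{eq:hw},
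\begin{equation}\label{eq:rigid}
 p_\sigma(X)=a_\sigma e^{nH(\bar\lambda)}\Tr[P_{n\sigma}\,q_\lambda(X)]
\end{equation}
for some $a_\sigma>0$ and all positive definite $X$. Both sides are polynomials in the entries of $X$, so \eqref{eq:rigid} holds for all matrices.

\item We have $\sum_\sigma p_\sigma(X)=(\Tr X)^n=\sum_\lambda\dim\mc P_\lambda\,\Tr q_\lambda(X)$. Matrix coefficients of inequivalent irreducible representations are linearly independent. Hence \eqref{eq:rigid} gives, for every $\lambda\vdash_dn$,
\[
 \sum_{\sigma:\,n\sigma\in\mc O_\lambda}\frac{a_\sigma}{d_\lambda^2b_\lambda}P_{n\sigma}=\frac{\one_{\mc Q_\lambda}}{d_\lambda}.
\]
Thus every $\lambda$ occurs, and the corresponding points $n\sigma$ form a $\lambda$-cubature. Apply Lemmas~\ref{lem:fisher} and~\ref{lem:b}.

\item By Lemma~\ref{lem:fisher}, this cubature has at least $2^{-d(d-1)}d_\lambda^2$ nodes. If $\nu\vdash_d\lfloor n/2\rfloor$ and $\lambda=2\nu+(n\bmod2,0,\dots,0)$, it has at least $d_\nu^2$ nodes. Sum the first bound over $\lambda$ and the second over $\nu$, using \eqref{eq:dims}.\qedhere
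\end{enumerate}
\end{proof}

\section{Approximate Quantum Types}\label{sec:tradeoff}

The proof of Theorem~\ref{thm:converse} uses sources that are arbitrarily close to singular. One might hope that far fewer types suffice away from the boundary, since $n$ copies resolve a faithful state only to accuracy $n^{-1/2}$. The next theorem shows that, with a polynomial prefactor and the full rate, only logarithmic factors can be saved.

For $\mc K\subset\mc D_d$, let $N_{\mc K}(n,s,\varepsilon)$ be the least number of types in a scheme on $n$ copies such that
\begin{equation}\label{eq:approx}
 p_\sigma(\rho)\le\exp\{s-(1-\varepsilon)nD_R(\sigma\|\rho)\}\qquad\text{for all }\sigma\in\Sigma,\ \rho\in\mc K .
\end{equation}
In this section constants may depend on $d$ and $\mc K$, but not on $n$, $s$, $\varepsilon$ or the scheme.

\begin{theorem}[Size, prefactor and rate]\label{thm:tradeoff}
Let $\mc K$ be a compact set of faithful states with nonempty interior. For $0\le\varepsilon\le1/2$ and $2(d^2-1)\log(n+1)\le s\le n$,
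\begin{equation}\label{eq:tradeoff}
 N_{\mc K}(n,s,\varepsilon)\asymp\delta^{-(d^2-1)},\qquad\delta:=\frac sn+\sqrt{\frac{\varepsilon s}{n}} .
\end{equation}
The upper bound is attained by a scheme whose types are $C\delta$-dense in $\mc D_d$ and which also satisfies $p_\sigma(\rho)\ge c\,n^{-(d^2-1)/2}e^{-nD_R(\sigma\|\rho)}$ for all $\sigma\in\Sigma$ and $\rho\in\mc D_d$.
\end{theorem}

We prepare the proof with two propositions. The first controls the effect of merging nearby types.

\begin{proposition}[Regularity of $D_R$]\label{prop:lip}
Let $0<\kappa<1/d$, and put $\Phi(\sigma,\rho)=D_R(\sigma\|\rho)+S(\sigma)$, where $S$ is the von Neumann entropy. There is $C=C(d,\kappa)$ such that, for all states $\sigma,\sigma',\rho$ with $\rho\ge\kappa\one$,
\begin{equation}\label{eq:lip1}
 |\Phi(\sigma,\rho)-\Phi(\sigma',\rho)|\le C\|\sigma-\sigma'\|_2 .
\end{equation}
If also $\sigma,\sigma'\ge\kappa\one$, then
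\begin{equation}\label{eq:lip2}
 |D_R(\sigma\|\rho)-D_R(\sigma'\|\rho)|\le C\|\sigma-\sigma'\|_2\big(\|\sigma-\rho\|_2+\|\sigma-\sigma'\|_2\big).
\end{equation}
\end{proposition}
\begin{proof}
Let $\sigma=U\diag(x)U^\dagger$ be faithful with simple spectrum. Differentiate in the direction $UEU^\dagger$, where $E$ is Hermitian and traceless. First-order perturbation theory gives
\[
 \dot x_k=E_{kk},\qquad\dot U=U\sum_{i<j}\frac{Z^{ij}}{x_i-x_j},\qquad Z^{ij}=E_{ji}|j\rangle\langle i|-E_{ij}|i\rangle\langle j| .
\]
Put $R=U^\dagger\rho U$ and $\ell_k^{ij}(R)=\frac d{dt}\log\Delta_k(e^{-tZ^{ij}}Re^{tZ^{ij}})|_{t=0}$. This derivative vanishes unless $i\le k<j$. With $\dot x_{d+1}=0$ we obtain
\[
 \dot\Phi=-\sum_k(\dot x_k-\dot x_{k+1})\log\Delta_k(R)-\sum_{i<j}\sum_{k=i}^{j-1}\frac{x_k-x_{k+1}}{x_i-x_j}\,\ell_k^{ij}(R).
\]
The fractions lie in $[0,1]$. So on the convex compact set of states $\rho\ge\kappa\one$, the function $\dot\Phi$ is bounded by $C\|E\|_2$ and is $C\|E\|_2$-Lipschitz in $\rho$, uniformly in $\sigma$.

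The derivative $\dot D_R=\dot\Phi-\dot S$ vanishes at $\rho=\sigma$, because $D_R(\cdot\|\sigma)$ has a minimum at $\sigma$. Since $\dot S$ does not depend on $\rho$, we get $|\dot D_R|\le C\|E\|_2\|\sigma-\rho\|_2$ whenever $\sigma\ge\kappa\one$.

Now integrate along the segment from $\sigma$ to $\sigma'$. By continuity (Remark~\ref{rem:DR}) it suffices to treat the case where $\sigma$ is faithful with simple spectrum. The determinant and the discriminant then have finitely many zeros on the segment, and the derivative bounds hold at all other points.
\end{proof}

The second proposition is the main step of the converse. After a change of variables and a common rescaling, it bounds each outcome probability by a multiple of the Laplace transform of a point mass at the corresponding type.

Fix a closed ball $\mc K_0$ of positive radius in the interior of $\mc K$, consisting of states with simple spectrum. Fix an orthonormal basis $F_1,\dots,F_m$ of the traceless Hermitian matrices. For $\tau\in\mc K_0$ and $z\in\mb C^m$ put $\tau_z=\tau+\sum_jz_jF_j$. For a state $\sigma$, define $h_\sigma\in\mb R^m$ by $\sigma=\tau_{h_\sigma}$. We write $|\cdot|$ for the Euclidean norm and $u\cdot v=\sum_ju_jv_j$, without complex conjugation.

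\begin{proposition}[Complex extension]\label{prop:complex}
There is $r_0\in(0,1/3]$ with the following property. Let $\tau\in\mc K_0$, and let a scheme satisfy \eqref{eq:approx} with $0\le\varepsilon\le1/2$. Then there are functions $\psi$ and $(f_\sigma)_{\sigma\in\Sigma}$, holomorphic near the polydisc $\max_j|\theta_j|\le2r_0$, such that on this polydisc
\begin{align}
 \sum_{\sigma\in\Sigma}f_\sigma(\theta)&=e^{n\psi(\theta)},\qquad\psi(\theta)=\tfrac12\theta\cdot Q\theta+O(|\theta|^3),\label{eq:sumf}\\
 |f_\sigma(\theta)|&\le\exp\{s+C\varepsilon n|\theta|^2+n\,h_\sigma\cdot\re\theta\}.\label{eq:boundf}
\end{align}
Here $Q$ is real symmetric with $c\one\le Q\le C\one$, and all constants are uniform in $\tau$.
\end{proposition}
\begin{proof}
All neighborhoods and estimates below are uniform in $\tau$, by compactness of $\mc K_0$ and $\U(d)$.

\emph{Step 1: dual coordinates.} Let $h\in\mb R^m$ be such that $\tau_h$ is a state. For small $z\in\mb C^m$, define $I(h,z)$ by formula \eqref{eq:DR} with $\sigma=\tau_h$ and $\rho=\tau_z$, using principal logarithms. We have $\Delta_k(U^\dagger\tau_zU)=(1+O(|z|))\Delta_k(U^\dagger\tau U)$. So $I$ is holomorphic in $z$, and $I(h,z)-I(h,0)=O(|z|)$ uniformly in $h$.

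For $|h|$ at most a small constant $h_0$, the state $\tau_h$ is faithful with simple spectrum. Its eigenvalues and spectral projectors are then smooth in $h$, so $I$ is jointly smooth there.

For real arguments, Remark~\ref{rem:DR} gives $I(z,z)=0$ and $I(h,z)\ge|h-z|^2/4$. The second-order Taylor polynomial of $I$ at the origin is thus a nonnegative quadratic form that vanishes on the diagonal. It must equal $\frac12(h-z)\cdot J(h-z)$ for a real symmetric $J$ with $\frac12\one\le J\le C\one$. Consequently, for small complex $z$,
\begin{equation}\label{eq:theta}
 \theta(z):=-\nabla_hI(0,z)=Jz+O(|z|^2),\qquad I(0,z)=\tfrac12z\cdot Jz+O(|z|^3).
\end{equation}

Consider the remainder
\[
 \mc R(h,z)=I(h,z)-I(h,0)-I(0,z)+h\cdot\theta(z).
\]
It satisfies $\mc R(h,0)=0$, $\mc R(0,z)=0$ and $\nabla_h\mc R(0,z)=0$. Taylor's theorem gives $|\mc R|\le C|z||h|^2$ for $|h|\le h_0$. The same bound holds for $|h|>h_0$, with a larger constant, because $\mc R=O(|z|)$ uniformly. Since $|h|^2\le4I(h,0)$, for all sufficiently small $z$ and all admissible $h$ we have
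\begin{equation}\label{eq:remainder}
 |\mc R(h,z)|\le\tfrac14I(h,0).
\end{equation}
For small real $z'$, it follows that
\begin{equation}\label{eq:realupper}
 I(h,z')\le\tfrac54I(h,0)+C|z'|^2+C|h||z'|\le\tfrac32I(h,0)+C|z'|^2 .
\end{equation}

\emph{Step 2: complex sources.} Let $\sigma=\tau_h=U\diag(x)U^\dagger$ be a type. Let $X$ be positive definite with $X/\Tr X=\tau_{z'}$, where $z'$ is small enough that $\tau_{z'}\in\mc K$ and \eqref{eq:realupper} holds. By \eqref{eq:approx}, \eqref{eq:realupper}, the bound $\varepsilon\le1/2$ and homogeneity,
\begin{equation}\label{eq:homog}
 p_\sigma(X)\le\exp\big\{s+\tfrac34nI(h,0)+C\varepsilon n|z'|^2+nH(x)\big\}\prod_k\Delta_k(U^\dagger XU)^{n(x_k-x_{k+1})}.
\end{equation}

For small complex $z$, take the LDU decomposition of $U^\dagger\tau_zU$ and split its diagonal factor by principal square roots. This gives $U^\dagger\tau_zU=G_1G_2^\dagger$, where $G_1$ and $G_2$ are lower triangular and within $O(|z|)$ of the Cholesky factor of $U^\dagger\tau U$. Put $X_l=UG_lG_l^\dagger U^\dagger$ for $l=1,2$. Triangularity and the Cauchy--Schwarz inequality give, respectively,
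\[
 |\Delta_k(U^\dagger\tau_zU)|^2=\Delta_k(U^\dagger X_1U)\,\Delta_k(U^\dagger X_2U),\qquad
 |p_\sigma(\tau_z)|^2\le p_\sigma(X_1)\,p_\sigma(X_2).
\]
The second relation uses $M_\sigma\ge0$. Both $X_1$ and $X_2$ satisfy \eqref{eq:homog} with $|z'|=O(|z|)$. Hence
\[
 |p_\sigma(\tau_z)|\le\exp\big\{s+C\varepsilon n|z|^2+\tfrac34nI(h,0)-n\re I(h,z)\big\}.
\]
By \eqref{eq:remainder}, $\re I(h,z)\ge\frac34I(h,0)+\re I(0,z)-h\cdot\re\theta(z)$. Therefore
\begin{equation}\label{eq:almost}
 \big|p_\sigma(\tau_z)e^{nI(0,z)}\big|\le\exp\{s+C\varepsilon n|z|^2+n\,h\cdot\re\theta(z)\}.
\end{equation}

\emph{Step 3: change of variables.} By \eqref{eq:theta}, the map $z\mapsto\theta(z)$ has a holomorphic inverse $z(\theta)=J^{-1}\theta+O(|\theta|^2)$ on a fixed neighborhood of the origin. Set
\[
 \psi(\theta)=I(0,z(\theta)),\qquad f_\sigma(\theta)=p_\sigma(\tau_{z(\theta)})\,e^{n\psi(\theta)},\qquad Q=J^{-1}.
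\]
Then \eqref{eq:boundf} follows from \eqref{eq:almost}. Equation \eqref{eq:sumf} follows from \eqref{eq:theta} and $\sum_\sigma p_\sigma(\tau_z)=(\Tr\tau_z)^n=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The assumptions imply $s\ge1$, $(n+1)^m\le e^{s/2}$ and $1/n\le\delta\le2\sqrt{s/n}\le2$.

\emph{Upper bound.} Choose $\kappa>0$ such that $\rho\ge3\kappa\one$ for all $\rho\in\mc K$. Let $\xi=c_0\delta$, where $c_0\le\kappa/2$ is a small constant. Partition $\mc D_d$ into at most $C\xi^{-m}$ cells of Hilbert--Schmidt diameter at most $\xi$. Take the first scheme of Theorem~\ref{thm:types}. In each cell that meets $\hat\Sigma_n$, add up the effects of its types, and label the sum by a type $\sigma$ of largest entropy in the cell. The claims about density and the lower probability bound follow from Theorem~\ref{thm:types}.

Let $\sigma'$ be any type in the cell of $\sigma$, let $\rho\in\mc K$, and put $t=\|\sigma-\rho\|_2\le2$. We claim that
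\[
 D_R(\sigma'\|\rho)\ge D_R(\sigma\|\rho)-C\xi(t+\xi),
\]
with $C$ independent of $c_0$. If $t\le\kappa$, then $\sigma,\sigma'\ge\kappa\one$ and the claim follows from \eqref{eq:lip2}. If $t>\kappa$, then \eqref{eq:lip1} and $S(\sigma')\le S(\sigma)$ bound the loss by $C\xi\le C\xi t/\kappa$.

Next, $t\sqrt{\varepsilon s/n}\le(\varepsilon t^2+s/n)/2$ and $\delta^2\le4s/n$. So for small enough $c_0$,
\[
 C\xi(t+\xi)\le\frac{\varepsilon t^2}4+\frac s{2n}\le\varepsilon D_R(\sigma\|\rho)+\frac s{2n},
\]
where the last step is \eqref{eq:pinsker}. By \eqref{eq:suma}, the merged outcome has probability at most $B_n\exp\{s/2-(1-\varepsilon)nD_R(\sigma\|\rho)\}$. Since $B_n\le e^{s/2}$, this proves \eqref{eq:approx}.

\emph{Lower bound.} Take any scheme that satisfies \eqref{eq:approx}. Since $\delta^{-m}\le n^m$, we may assume that $|\Sigma|\le n^m$ and that $n$ exceeds any given constant. We will show that every $\tau\in\mc K_0$ is within $C\delta$ of $\Sigma$. Comparing volumes then gives $|\Sigma|\ge c\,\delta^{-m}$. The argument is a contour shift of Paley--Wiener type, with a Gaussian cutoff.

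Apply Proposition~\ref{prop:complex} at $\tau$. Shrink $r_0$ so that $\re\psi(\ii u)\le-c|u|^2$ for $u\in[-r_0,r_0]^m$. Put
\[
 r=r_0\min\big\{1,\sqrt{s/(\varepsilon n)}\big\},
\]
with $r=r_0$ if $\varepsilon=0$. Then
\begin{equation}\label{eq:r}
 \varepsilon nr^2\le s,\qquad nr^2\ge r_0^2s,\qquad\frac s{nr}\le\frac\delta{r_0}.
\end{equation}
By \eqref{eq:boundf} there is a constant $C_1$ such that
\[
 |f_\sigma(\theta)|\le\exp\{C_1s+n\,h_\sigma\cdot\re\theta\}\qquad\text{whenever }\max_j|\theta_j|\le2r .
\]
Set $\Gamma=2(C_1+1)$ and $\beta=\Gamma s/r^2$. Define the linear functional
\[
 \mc I(f)=\int_{[-r,r]^m}f(\ii u)\,e^{-\beta|u|^2}\,du .
\]

We first bound $\mc I(e^{n\psi})$ from below. Substitute $u=v/\sqrt n$. By \eqref{eq:sumf} and the inequality $|e^a-e^b|\le|a-b|e^{\max(\re a,\re b)}$, the integrand becomes
\[
 \exp\{-\tfrac12v\cdot Qv-(\beta/n)|v|^2\}+O\big(n^{-1/2}|v|^3e^{-c|v|^2}\big).
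\]
By \eqref{eq:r}, we have $\beta/n\le\Gamma/r_0^2$, and the domain of $v$ contains $[-r_0,r_0]^m$. The first term is positive and integrates to at least a positive constant. The second integrates to $O(n^{-1/2})$. So for large $n$,
\begin{equation}\label{eq:main}
 |\mc I(e^{n\psi})|\ge c\,n^{-m/2}.
\end{equation}

Now suppose that every $h_\sigma$ has a coordinate of modulus at least $2\Gamma s/(nr)$. Fix $\sigma$, let $j$ be such a coordinate, and assume $(h_\sigma)_j>0$. The negative case is symmetric. Up to a factor of modulus one, $\mc I(f_\sigma)$ is the integral of the holomorphic function $f_\sigma(\theta)e^{\beta\theta\cdot\theta}$ over a product of segments $[-\ii r,\ii r]$. By Cauchy's theorem we may replace the $j$th segment by the path
\[
 -\ii r\ \longrightarrow\ -\tfrac r2-\ii r\ \longrightarrow\ -\tfrac r2+\ii r\ \longrightarrow\ \ii r ,
\]
while the other coordinates stay imaginary. On the two horizontal pieces,
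\[
 n\,h_\sigma\cdot\re\theta\le0,\qquad\beta\re(\theta\cdot\theta)\le-\tfrac34\Gamma s .
\]
On the vertical piece,
\[
 n\,h_\sigma\cdot\re\theta\le-\Gamma s,\qquad\beta\re(\theta\cdot\theta)\le\tfrac14\Gamma s .
\]
The new contour has measure $3r(2r)^{m-1}\le1$, so $|\mc I(f_\sigma)|\le e^{(C_1-3\Gamma/4)s}\le e^{-3s/2}$. Summing over at most $n^m\le e^{s/2}$ types and using \eqref{eq:sumf}, we find
\[
 |\mc I(e^{n\psi})|\le e^{-s}\le n^{-2m}.
\]
This contradicts \eqref{eq:main} for large $n$. Hence some type satisfies $\|\sigma-\tau\|_2\le2\sqrt m\,\Gamma s/(nr)$, which is at most $C\delta$ by \eqref{eq:r}.
\end{proof}

We end by comparing these results with the design-based construction. The size $O(n^{d^2-1})$ on its own can also be reached by inserting into \cite{Grootveld} an optimal-order design on the flag manifold, as provided by \cite{Etayo}. Its weights have order $n^{-d(d-1)}$ in every Schur block, which is much smaller than $d_\lambda^{-2}$ when two rows of $\lambda$ have nearly the same length. Lemma~\ref{lem:optimal} removes this loss, and by Theorem~\ref{thm:converse} the resulting prefactor is within a constant of the best possible for every type at once.

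Theorems~\ref{thm:converse} and~\ref{thm:tradeoff} show that, at the full rate and with a polynomial prefactor, the exponent $d^2-1$ is forced for every measurement, even if the bound is required only on a small ball of faithful states. Our results determine orders of growth for fixed $d$. We do not determine the leading constants, and we make no claim about efficient implementation of the measurements.

\begin{thebibliography}{99}
\bibitem{Csiszar} I. Csisz\'ar, The method of types, IEEE Trans. Inf. Theory \textbf{44}, 2505 (1998).
\bibitem{Grootveld} A. Grootveld, A quantum method of types, arXiv:2606.27442.
\bibitem{Keyl} M. Keyl, Quantum state estimation and large deviations, Rev. Math. Phys. \textbf{18}, 19 (2006).
\bibitem{GMPW} A. Grootveld, A. Maloney, J. Pollack, and P. Wu, The optimal rate function in covariant quantum state tomography, arXiv:2606.16948.
\bibitem{LiuHayashi} G. Liu and M. Hayashi, Conditional limit theorems for quantum samples under highest-weight tomography, arXiv:2612.48249.
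\bibitem{VLPT} G. Vidal, J. I. Latorre, P. Pascual, and R. Tarrach, Optimal minimal measurements of mixed states, Phys. Rev. A \textbf{60}, 126 (1999).
\bibitem{IblisdirRoland} S. Iblisdir and J. Roland, Optimal finite measurements and Gauss quadratures, arXiv:quant-ph/0410237.
\bibitem{Rudzinski} M. Rudzi\'nski, A. Z. Goldberg, A. B. Klimov, L. L. S\'anchez-Soto, and K. \.Zyczkowski, Spin-coherent quantum designs, arXiv:2608.11310.
\bibitem{FultonHarris} W. Fulton and J. Harris, \emph{Representation Theory: A First Course} (Springer, 1991).
\bibitem{SimonBook} B. Simon, \emph{Representations of Finite and Compact Groups} (American Mathematical Society, 1996).
\bibitem{SimonLimit} B. Simon, The classical limit of quantum partition functions, Commun. Math. Phys. \textbf{71}, 247 (1980).
\bibitem{DGS} P. Delsarte, J. M. Goethals, and J. J. Seidel, Spherical codes and designs, Geom. Dedicata \textbf{6}, 363 (1977).
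\bibitem{RoyScott} A. Roy and A. J. Scott, Unitary designs and codes, Des. Codes Cryptogr. \textbf{53}, 13 (2009).
\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. (Cambridge University Press, 1959).
\bibitem{MNW} H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature, Math. Comp. \textbf{70}, 1113 (2001).
\bibitem{Kane} D. Kane, Small designs for path-connected spaces and path-connected homogeneous spaces, Trans. Amer. Math. Soc. \textbf{367}, 6387 (2015).
\bibitem{AAK} V. H. Almendra-Hern\'andez, G. Ambrus, and M. Kendall, Quantitative Helly-type theorems via sparse approximation, arXiv:2108.05745.
\bibitem{IvanovNaszodi} G. Ivanov and M. Nasz\'odi, Quantitative Steinitz theorem: a polynomial bound, arXiv:2212.04308.
\bibitem{Etayo} U. Etayo, J. Marzo, and J. Ortega-Cerd\`a, Asymptotically optimal designs on compact algebraic manifolds, Monatsh. Math. \textbf{186}, 235 (2018).
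\end{thebibliography}
\end{document}
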